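\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{corol}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\Oo}{\mathcal{O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\textbf{Optimal control of a parabolic obstacle in the energy space:\\ relaxation and a square-root law for small diffusion}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the control of the obstacle in the variational inequality for $\partial_t-D\Delta$ with an $L^2$ source, on a bounded Lipschitz domain of $\R^n$, when the obstacle is measured only in the parabolic energy norm. We show that relaxation replaces the complementarity condition by a penalty comparable to the complementarity gap. Its weight is of order $D^{1/2}$ for $D\le1$. For $D\geq1$ it is of order $D^{-1/2}$ if $n=1$ and $D^{-1}$ if $n\geq2$. The first exponent comes from a sharp inequality between the heat energies of a nonnegative function at two diffusivities. If $D=1$, or if $n\ge2$ and $D\geq1$, we compute the relaxed problem exactly and find that it is strictly convex. In these cases every local minimizer is the unique global one, an explicit optimality system is necessary and sufficient, and for every source there is a target with no optimal obstacle.
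\end{abstract}

\noindent{\small\textbf{AMS Classification (2020):} 49J40, 49J45, 49K20, 35K85, 31B15.}

\section{Introduction}

In an obstacle control problem one designs the obstacle so that the solution of a variational inequality is close to a target, and one pays for a norm of the obstacle. The natural choice is the energy norm, in which the state depends Lipschitz continuously on the obstacle. However, the state operator is not weakly continuous in the energy space, and the direct method fails.

For the elliptic problem without a source, Adams, Lenhart and Yong \cite{ALY} overcame this difficulty by showing that the optimal obstacle coincides with its state. Adams and Lenhart \cite{ALs} found that a source term seriously affects compactness. Ito and Kunisch \cite{IK} kept the $H^1$ cost and imposed a one-sided differential inequality on the obstacles. Bergounioux and Lenhart \cite{BL} and Ghanem \cite{Gh} restored compactness with an $H^2$ cost, and obtained existence and necessary optimality conditions. For the parabolic problem, Adams and Lenhart \cite{ALp} likewise took obstacles with $\varphi_t$ and $\Delta\varphi$ in $L^2$.

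Our starting point is the comparison of $H^1$ and $H^2$ obstacles at the end of \cite{Gh}. We ask what becomes of the time-dependent problem, with an arbitrary source, when neither extra derivatives nor extra constraints are imposed. The state $y$ solves
\[
y\ge\varphi,\qquad \lambda:=y_t-D\Delta y-f\ge0,\qquad \lambda\,(y-\varphi)=0
\]
with zero initial and boundary values. The control cost is
\[
\|\varphi\|_\U^2=\int_0^T\big(\|\nabla\varphi\|_{L^2}^2+\|\varphi_t\|_{H^{-1}}^2\big)\,dt+\|\varphi(T)\|_{L^2}^2 .
\]
Weak limits of pairs $(y,\varphi)$ satisfy the two inequalities, but the gap $\G(y,\varphi)$, which is formally $\iint\lambda(y-\varphi)$, may be positive. Let $\Rel(y,\varphi)$ be the least limiting control cost at which such a pair can be approached. Our main result, Theorem \ref{main}, is that
\begin{equation}\label{price}
\Rel(y,\varphi)-\|\varphi\|_\U^2\asymp\kappa_n(D)\,\G(y,\varphi),\qquad
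\kappa_n(D):=\begin{cases}
D^{1/2}& D\le1,\\
D^{-1/2}& D\ge1,\ n=1,\\
D^{-1}& D\ge1,\ n\ge2,
\end{cases}
\end{equation}
with constants depending only on $n$. Under the assumption
\begin{equation}
D=1,\qquad\text{or}\qquad D\ge1\ \text{ and }\ n\ge2, \tag{H}\label{H}
\end{equation}
we obtain the exact formula $\Rel=\|\varphi\|_\U^2+\frac4D\G$, and this functional is convex. It follows, under \eqref{H}, that a local minimizer of the original problem is its unique global minimizer, and that optimality is characterized by a first order system. It also follows that no condition on the source ensures existence for all targets. In particular, the existence theorem of \cite{ALY} fails for the heat equation with this cost, even when $f=0$ and $n=1$.

The case of small diffusion requires a new estimate. The energy method gives only a weight of order $D$. The correct order $\sqrt D$ is attained by obstacles that concentrate near a dyadic staircase in space-time with about $D^{-1/2}$ generations. The matching lower bound rests on Theorem \ref{heat}: multiplying the diffusivity by $s\ge1$ multiplies the heat energy of a \emph{nonnegative} function by at most $C\sqrt s$. For functions of arbitrary sign the best factor is $s$. One consequence is the sharp a priori estimate $\|y\|_{L^\infty(L^2)}\le CD^{-1/4}\|\varphi\|_\U$ for $f=0$ and $D\le1$. To our knowledge these inequalities are new.

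Several of our tools come from earlier work. Pierre \cite{Pi} showed that the energy space defines the parabolic capacity. The use of many small sets of critical capacity is due to Cioranescu and Murat \cite{CM}. It appears in elliptic obstacle control in Str\"omqvist \cite{St}, and for elliptic complementarity sets in Harder and Wachsmuth \cite{HW}. The proof of Theorem \ref{heat} uses Wiener's quadratic variation, whose relation to smoothness of order $1/2$ is classical \cite{BP}, and an interface estimate in the manner of Modica and Mortola \cite{MM}. Sign conditions of the form found in Theorem \ref{kkt} occur as sufficient conditions for elliptic distributed control; see Christof and Wachsmuth \cite[Theorem 3.3]{CW} and the references there.

Section 2 formulates the problem. Section 3 proves the inequality for heat energies, and Section 4 the relaxation theorem. Section 5 treats uniqueness, optimality conditions and nonexistence.

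\section{Optimal control problem}

Let $\Omega\subset\R^n$, $n\ge1$, be a bounded Lipschitz domain, and let $Q=\Omega\times(0,T)$. We fix $D,\nu>0$ and $f,z\in L^2(Q)$. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ denote the $L^2$ norm and inner product, in space or in space-time according to the argument. We give $H^1_0(\Omega)$ the norm $\|\nabla v\|$ and $H^{-1}(\Omega)$ the dual norm. We set $\V=L^2(0,T;H^1_0(\Omega))$ and write $\langle\cdot,\cdot\rangle$ for the duality between $\V'$ and $\V$, and for its analogue on $\R^n$.

Let $A=-\Delta$, with Dirichlet conditions, and $L_D=\partial_t+DA$. The first eigenfunction of $A$ on $\Omega$ is denoted by $e_1$, with $e_1>0$ and $\|e_1\|=1$. The heat kernel of $\R^n$ is $\Gamma_s(x)=(4\pi s)^{-n/2}e^{-|x|^2/4s}$.

The space of controls is
\[
\U:=\{\varphi\in\V:\ \varphi_t\in\V',\ \varphi(0)=0\},\qquad \|\varphi\|_\U:=\|L_1\varphi\|_{\V'} .
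\]
This is the norm of the introduction, because
\begin{equation}\label{LD}
\|L_D\varphi\|_{\V'}^2=\|\varphi_t\|_{\V'}^2+D^2\|\nabla\varphi\|^2+D\|\varphi(T)\|^2 .
\end{equation}
The Hilbert space $\U$ embeds continuously in $C([0,T];L^2(\Omega))$ and compactly in $L^2(Q)$, and $L_D:\U\to\V'$ is an isomorphism. The subspace
\[
\U_2:=L_D^{-1}L^2(Q)=\{v\in\U:\ v_t,\ Av\in L^2(Q)\}
\]
is dense in $\U$. We put $y_f:=L_D^{-1}f$.

\begin{theo}\label{brezis}
Let $\Oo$ be $\Omega$ or $\R^n$, let $c\ge0$ be a constant and let $g\in L^2(\Oo\times(0,T))$. There is a unique $u\in L^2(0,T;H^1_0(\Oo))$ with $u_t,Au\in L^2$ and $u(0)=0$ such that
\[
u\ge-c,\qquad L_Du-g\ge0,\qquad (L_Du-g)(u+c)=0\quad\text{a.e.}
\]
\end{theo}

\begin{proof}
See \cite{Br}.
\end{proof}

Take $\Oo=\Omega$ and $c=0$. The solutions $u,\tilde u$ for two data $g,\tilde g$ satisfy
\[
\tfrac12\|(u-\tilde u)(t)\|^2+D\int_0^t\|\nabla(u-\tilde u)\|^2\le\int_0^t(g-\tilde g,u-\tilde u).
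\]
Hence $g\mapsto u$ extends to a Lipschitz map from $\V'$ to $\V\cap C([0,T];L^2(\Omega))$, which gives the usual weak solution. For $\varphi\in\U$ the state is $\T(\varphi):=\varphi+u$, where $u$ corresponds to $g=f-L_D\varphi$. If $\varphi\in\U_2$, then $\T(\varphi)\in\U_2$ and the complementarity system holds almost everywhere. We study the problem
\begin{equation}
\inf\Big\{J(\varphi):=\tfrac12\|\T(\varphi)-z\|^2+\tfrac\nu2\|\varphi\|_\U^2,\quad\varphi\in\U\Big\}.\tag{$\mathcal P$}
\end{equation}
The relaxed control cost is
\[
\Rel(y,\varphi):=\inf\Big\{\liminf_{k\to\infty}\|\varphi_k\|_\U^2:\ \varphi_k\in\U,\ (\T(\varphi_k),\varphi_k)\to(y,\varphi)\text{ in }L^2(Q)^2\Big\}.
\]
It is lower semicontinuous on $L^2(Q)^2$. When it is finite, a diagonal argument gives a sequence as in the definition with $\|\varphi_k\|_\U^2\to\Rel(y,\varphi)$, which we call a recovery sequence. Any sequence as in the definition that is bounded in $\U$ converges weakly in $\U$, so that
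\begin{equation}\label{split}
\|\varphi_k\|_\U^2=\|\varphi\|_\U^2+\|\varphi_k-\varphi\|_\U^2+o(1).
\end{equation}
Since $\T$ is continuous, we may always take $\varphi_k\in\U_2$.

\section{Comparison of heat energies}

In this section $\Oo$ is $\R^n$ or $\Omega$, and $A$ acts on $L^2(\Oo)$. Constants $C$ depend only on $n$ in the first case and only on $\Omega$ in the second. For $s>0$ and $\mu\in L^2(\Oo\times\R)$ vanishing outside a bounded set, the heat energy is
\[
E_s(\mu):=\iint_{t'<t}\big(e^{-s(t-t')A}\mu(t'),\mu(t)\big)\,dt'dt .
\]
It is at most $\frac12(\int\|\mu(t)\|\,dt)^2$. In terms of the spectral variable $a>0$ of $A$ and the time frequency $\tau$, this quadratic form has the symbol $sa/(s^2a^2+\tau^2)$. Therefore
\begin{equation}\label{trivial}
\min(s,s^{-1})\,E_1(\mu)\le E_s(\mu)\le\max(s,s^{-1})\,E_1(\mu).
\end{equation}
Letting $\tau\to\infty$ shows that the upper bound cannot be improved for $s\ge1$ if $\mu$ may change sign.

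\subsection{Quadratic variation along lines}

For a continuous function $v$ on an interval, let $\var(v)=\sup\sum_j|v(s_{j+1})-v(s_j)|^2$, where the supremum is over finite increasing sequences. For $v\in H^1(\R^n)$, let $\Var_i(v)$ be the integral of $\var(v|_\ell)$ over all lines $\ell$ parallel to the $i$th axis, and let $\Var=\sum_i\Var_i$. Functions in $H^1_0(\Omega)$ are extended by zero.

\begin{lem}\label{var}
$\Var^{1/2}$ is a seminorm on $H^1_0(\Oo)$, with the following properties.
\begin{enumerate}
\item[(a)] $\Var(v)\le C\|v\|\,\|\nabla v\|$.
\item[(b)] If $v,w\ge0$ and $vw=0$, then $\Var(v+w)=\Var(v)+\Var(w)$.
\item[(c)] $(v-e^{-rA}v,v)\le C\sqrt r\,\Var(v)$ for all $r>0$.
\end{enumerate}
\end{lem}

\begin{proof}
The triangle inequality follows from Minkowski's inequality. For real $b,c$ we have $(b-c)^2\le2\big|b|b|-c|c|\big|$. Hence $\Var_i(v)\le4\int|v|\,|\partial_iv|$, which gives (a).

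For (b), let $v\ge0$ be continuous on a line. If $v$ vanishes somewhere in $[s,s']$, insert its first and last zeros in that interval into the partition. This does not decrease the sum, since $(v(s)-v(s'))^2\le v(s)^2+v(s')^2$. So $\var(v)$ is the sum of the variations of $v$ on the closures of the components of $\{v>0\}$. The components of $\{v+w>0\}$ are those of $\{v>0\}$ together with those of $\{w>0\}$, and (b) follows.

On a line, for $r>0$,
\[
\int_\R|v(s+r)-v(s)|^2ds=\int_0^r\sum_{j\in\mathbb Z}|v(s+(j+1)r)-v(s+jr)|^2ds\le r\var(v).
\]
Translating along one axis at a time, we obtain
\begin{equation}\label{transl}
\|v(\cdot+x)-v\|^2\le C|x|\Var(v).
\end{equation}
Let $k_r(x,x')\le\Gamma_r(x-x')$ be the kernel of $e^{-rA}$. Then
\[
(v-e^{-rA}v,v)=\tfrac12\iint k_r(x,x')|v(x)-v(x')|^2\,dx\,dx'+\int v(x)^2\Big(1-\int k_r(x,x')\,dx'\Big)dx .
\]
By \eqref{transl} the first term is at most $C\sqrt r\Var(v)$. The second vanishes if $\Oo=\R^n$. If $\Oo=\Omega$, the bracket is the probability of exit before time $r$, which is at most $C\exp(-\dist(x,\partial\Omega)^2/(Cr))$. When $\dist(x,\partial\Omega)<\rho$, the complement of $\Omega$ occupies a fixed fraction of the ball $B(x,2\rho)$. So \eqref{transl} gives
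\[
\int_{\{\dist(x,\partial\Omega)<\rho\}}v^2\le C\rho^{-n}\int_{|x|<2\rho}\|v(\cdot+x)-v\|^2dx\le C\rho\Var(v).
\]
Integrating this bound against $-\frac{d}{d\rho}e^{-\rho^2/(Cr)}$ completes the proof of (c).
\end{proof}

\subsection{The square-root inequality}

\begin{theo}\label{heat}
If $\mu\in L^2(\Oo\times\R)$ is nonnegative and vanishes outside a bounded set, then
\[
E_s(\mu)\le C\sqrt s\,E_1(\mu)\quad(s\ge1),\qquad\qquad E_1(\mu)\le CD^{-1/2}E_D(\mu)\quad(0<D\le1).
\]
\end{theo}

\begin{proof}
The second inequality is the first one applied to $D^{-1}\mu(\cdot,t/D)$ with $s=1/D$. To prove the first, write $E_s=E_s(\mu)$ and set
\[
I:=\int_1^\infty E_s\,\frac{ds}{s^2}.
\]
This is finite because $E_s$ is bounded, and $E_1\le2I$ by \eqref{trivial}. For $h>0$ and $t\in\R$ let
\[
m_{h,t}=\int_t^{t+h}\mu(t')\,dt',\qquad p_{h,t}=e^{-hA}m_{h,t}\ge0 .
\]
We use the measure $d\varpi=h^{-2}\,dt\,dh$, and we shall estimate
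\[
Z:=\int\sqrt h\,\Var(p_{h,t})\,d\varpi .
\]
First we check that $Z$ is finite. By Lemma \ref{var}(a) the integrand is at most $C\|e^{-hA/2}m_{h,t}\|^2$. For $h\le1$ the integral of this in $t$ is $O(h^2)$. For $h\ge1$ it is $O(h^{1-n/2})$, by the $L^1$--$L^2$ bound for the semigroup.

\emph{Step 1: three formulas.} For a bounded Borel function $\Psi$,
\[
\int(\Psi(A)m_{h,t},m_{h,t})\,dt=\iint(h-|t'-t''|)^+\,(\Psi(A)\mu(t'),\mu(t''))\,dt'dt''.
\]
For $a>0$ and $r\geq 0$, integration by parts gives
\[
\int_r^\infty(h-r)a^2e^{-ha}\,dh=e^{-ra},\qquad
\int_r^\infty\Big(1-\frac rh\Big)ae^{-2ha}\,dh=\int_2^\infty e^{-sra}\frac{ds}{s^2}.
\]
By the spectral theorem it follows that
\begin{align}
\int\|shA\,e^{-shA/2}m_{h,t}\|^2\,d\varpi&=2E_s,\label{f1}\\
\int h\|\nabla p_{h,t}\|^2\,d\varpi&=2\int_2^\infty E_s\frac{ds}{s^2}\le2I.\label{f2}
\end{align}
Next let $r=t''-t'>0$. The set of $t$ with $t<t'<t+h<t''<t+2h$ has length at most $r$, and it is empty unless $2h>r$. Since $(e^{-2hA}\mu(t'),\mu(t''))\ge0$, the substitution $2h=sr$ gives
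\begin{equation}\label{f3}
\int(p_{h,t},p_{h,t+h})\,d\varpi\le\iint_{t'<t''}\int_{r/2}^\infty\frac r{h^2}\,(e^{-2hA}\mu(t'),\mu(t''))\,dh\,dt'dt''=2I .
\end{equation}

\emph{Step 2: merging adjacent time intervals.} Put $p=p_{h,t}$, $q=p_{h,t+h}$ and $v=\min(p,q)$. Then
\[
p+q=p_{2h,t}+w,\qquad w:=(e^{-hA}-e^{-2hA})m_{2h,t}.
\]
The functions $p-v$ and $q-v$ are nonnegative and their product is zero. By Lemma \ref{var}(b) and the triangle inequality,
\begin{align*}
(\Var p+\Var q)^{1/2}&\le\Var(p+q-2v)^{1/2}+\sqrt2\,\Var(v)^{1/2}\\
&\le\Var(p_{2h,t})^{1/2}+\Var(w)^{1/2}+4\Var(v)^{1/2}.
\end{align*}
Take norms in $L^2(\sqrt h\,d\varpi)$. The left side becomes $(2Z)^{1/2}$. After the change of variable $h'=2h$, the first term on the right becomes $(\sqrt2Z)^{1/2}$. As $\sqrt2<2$ and $Z<\infty$, this term can be absorbed. With Lemma \ref{var}(a) we get
\[
Z\le C\int\big(\|v\|^2+h\|\nabla v\|^2+\|w\|^2+h\|\nabla w\|^2\big)\,d\varpi .
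\]
We have $v^2\le pq$ and $|\nabla v|^2\le|\nabla p|^2+|\nabla q|^2$. So the terms in $v$ contribute at most $6I$, by \eqref{f2} and \eqref{f3}. Since $(1+r)(e^{-r}-e^{-2r})^2\le r^2e^{-r}$, the terms in $w$ contribute at most
\[
\int\|hA\,e^{-hA/2}m_{2h,t}\|^2d\varpi=4E_{1/2}\le8E_1\le16I,
\]
by \eqref{f1} and \eqref{trivial}. Thus $Z\le CI$.

\emph{Step 3: conclusion.} For $s\ge4$ and $r\ge0$ we have $(sr)^2e^{-sr}\le C(1-e^{-sr})e^{-2r}$. Hence \eqref{f1} and Lemma \ref{var}(c) give
\begin{equation}\label{almost}
E_s\le C\int(p_{h,t}-e^{-shA}p_{h,t},\,p_{h,t})\,d\varpi\le C\sqrt s\,Z\le C_0\sqrt s\,I\qquad(s\ge4).
\end{equation}
Let $K\ge4$. In the definition of $I$, use \eqref{trivial} for $s\le K$ and \eqref{almost} for $s>K$. This yields
\[
I\le E_1\log K+2C_0K^{-1/2}I .
\]
Fix $K$ with $2C_0K^{-1/2}\le\frac12$. Then $I\le2E_1\log K$, and \eqref{almost} proves the theorem for $s\ge4$. For $1\le s\le4$ it follows from \eqref{trivial}.
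\end{proof}

\begin{corol}\label{apriori}
Let $f=0$ and $D\le1$. For every $\varphi\in\U$ the state $y=\T(\varphi)$ satisfies
\[
\sup_{t\le T}\|y(t)\|^2+D\|\nabla y\|^2\le C(\Omega)\,D^{-1/2}\|\varphi\|_\U^2 .
\]
\end{corol}

\begin{proof}
We may assume $\varphi\in\U_2$. Fix $t$ and let $\mu=(L_Dy)1_{(0,t)}\ge0$. Let $p$ solve $-p_t+Ap=\mu$ with $p(T)=0$, so that $\|\nabla p\|^2\le(\mu,p)=E_1(\mu)$. By complementarity and Theorem \ref{heat},
\[
E_D(\mu)=(\mu,y)=(\mu,\varphi)=\langle L_1\varphi,p\rangle\le CD^{-1/4}\|\varphi\|_\U\,E_D(\mu)^{1/2}.
\]
Finally $(\mu,y)=\frac12\|y(t)\|^2+D\int_0^t\|\nabla y\|^2$.
\end{proof}

\section{Relaxation of problem $(\mathcal P)$}

\subsection{Limit pairs and their gap}

Let $\C$ be the convex set of pairs $(y,\varphi)$ with $y\in\V\cap L^\infty(0,T;L^2(\Omega))$ and $\varphi\in\U$ such that
\[
y\ge\varphi\ \text{ a.e.},\qquad L_Dy\ge f\ \text{ in the sense of distributions on }\Omega\times(-\infty,T).
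\]
Here $y$ and $f$ are extended by zero for $t<0$. Such a state may jump upwards in time. For $0\le\zeta\in C_c^\infty(\Omega)$, the function
\begin{equation}\label{mono}
t\longmapsto(y(t),\zeta)+\int_0^t\big[D(\nabla y,\nabla\zeta)-(f,\zeta)\big]
\end{equation}
agrees a.e.\ with a bounded nondecreasing function. So $y(t)$ has an essential weak limit in $L^2(\Omega)$ as $t\uparrow T$. We denote it by $y(T)$, and note that $y(T)\ge\varphi(T)$. With $u=y-\varphi$, we define the gap by
\begin{equation}\label{gap}
\G(y,\varphi):=\tfrac12\|u(T)\|^2+D\|\nabla u\|^2-\langle f-L_D\varphi,u\rangle .
\end{equation}
If $y\in\U$, then $\G(y,\varphi)=\langle L_Dy-f,y-\varphi\rangle$. By density of $\U_2$, every pair $(\T(\varphi),\varphi)$ belongs to $\C$ and has gap zero.

\begin{lem}\label{compact}
Let $\varphi_k\in\U_2$ converge weakly to $\varphi$ in $\U$, and let $y_k=\T(\varphi_k)$. Along a subsequence, $y_k\to y$ weakly in $\V$ and strongly in $L^2(Q)$, where $(y,\varphi)\in\C$. Moreover $y_k(T)$ converges weakly in $L^2(\Omega)$ to a function $y^T\ge y(T)$.
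\end{lem}

\begin{proof}
The sequence $y_k$ is bounded in $\V\cap C([0,T];L^2(\Omega))$, and the inequalities defining $\C$ pass to a weak limit $y$. Apply Helly's theorem to the functions \eqref{mono} for $y_k$, for countably many $\zeta\ge0$ with dense span. Along a subsequence, $y_k(t)$ then converges weakly in $L^2(\Omega)$, hence strongly in $H^{-1}(\Omega)$, for every $t$. So $y_k\to y$ in $\V'$, and in $L^2(Q)$ by interpolation. The value of \eqref{mono} for $y_k$ at $T$ is at least its mean over $(T-\delta,T)$. Letting $k\to\infty$ and then $\delta\to0$ gives $(y^T,\zeta)\ge(y(T),\zeta)$.
\end{proof}

We call $(y,\varphi)\in\C$ \emph{regular} if $y,\varphi\in\U_2$, the force $\lambda=L_Dy-f$ is continuous with compact support in $Q$, and $y-\varphi$ is continuous and positive in $Q$.

\begin{lem}\label{dense}
For each $(y,\varphi)\in\C$ there are regular pairs $(y_j,\varphi_j)$ with $y_j\to y$ in $\V$, $y_j(T)\to y(T)$ in $L^2(\Omega)$ and $\varphi_j\to\varphi$ in $\U$. In particular $\G(y_j,\varphi_j)\to\G(y,\varphi)$, and $\G\ge0$ on $\C$.
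\end{lem}

\begin{proof}
Subtracting $y_f$ from both $y$ and $\varphi$, we may assume $f=0$. Extend all functions by zero for $t<0$. With a nonnegative mollifier $\rho_\delta$ supported in $(0,\delta)$, set
\[
Sv(t)=e^{-\varepsilon A}\int\rho_\delta(s)\,v(t-s)\,ds .
\]
This operator preserves order and commutes with $L_D$. Hence $(Sy,S\varphi)\in\C$, and both functions belong to $\U_2$ and are continuous in $Q$. The three convergences hold as $\delta\to0$ and then $\varepsilon\to0$. For the terminal values this uses the definition of $y(T)$ and the compactness of $e^{-\varepsilon A}$.

Now choose a nonnegative $\lambda\in C_c(Q)$ close to $L_DSy$ in $L^2(Q)$, and put $u=S(y-\varphi)+\varepsilon te_1$. The pair $(L_D^{-1}\lambda,\,L_D^{-1}\lambda-u)$ is regular, and it is close to $(Sy,S\varphi)$ in $\U\times\U$.
\end{proof}

\subsection{Lower bounds}

\begin{lem}\label{convex}
Let $D\ge1$. The functional $\|\varphi\|_\U^2+\frac4D\G(y,\varphi)$ is convex on $\C$ and does not exceed $\Rel(y,\varphi)$.
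\end{lem}

\begin{proof}
By \eqref{LD} and \eqref{gap}, this functional equals
\[
\big\|2Au+D^{-1}L_D\varphi\big\|_{\V'}^2+\tfrac2D\|u(T)\|^2+(1-D^{-2})\|\varphi_t\|_{\V'}^2+(1-D^{-1})\|\varphi(T)\|^2-\tfrac4D(f,u).
\]
Each term is convex and is lower semicontinuous along the sequences of Lemma \ref{compact}. For the second term, note that $y_k(T)-\varphi_k(T)$ converges weakly to $y^T-\varphi(T)\ge u(T)\ge0$. Since $\G(y_k,\varphi_k)=0$, the result follows.
\end{proof}

The next lemma converts an inequality for nonnegative functions into a lower bound for $\Rel$. We cannot apply such an inequality to the difference between a force and its weak limit, because that difference changes sign. We use a large damping parameter instead.

\begin{lem}\label{lower}
Let $D>0$. Suppose that, on $\Oo=\R^n$, $E_1(\mu)\le\Lambda E_D(\mu)$ for all nonnegative $\mu\in L^2$ with compact support. Then $\Rel(y,\varphi)\ge\|\varphi\|_\U^2+\Lambda^{-1}\G(y,\varphi)$ on $\C$.
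\end{lem}

\begin{proof}
Take $\varphi_k,y_k$ as in Lemma \ref{compact}. Set $\chi_k=\varphi_k-\varphi$, $\lambda_k=L_Dy_k-f$, $g=f-L_D\varphi$ and $u=y-\varphi$. Then $\chi_k\to0$ in $L^2(Q)$, and we may assume $\|\chi_k\|_\U^2\to N$. By \eqref{split}, we must show that $\G(y,\varphi)\le\Lambda N$.

\emph{Step 1: localization.} Fix $\theta\in C_c^\infty(\Omega)$ with $0\le\theta\le1$. Extend $v_k=\theta(y_k-\varphi)$ and $\mu_k=\theta\lambda_k$ by zero. On $\R^n\times(0,T)$ we have
\[
L_Dv_k=\mu_k+g_k,\qquad g_k=\theta g-D\,(2\nabla\theta\cdot\nabla+\Delta\theta)(y_k-\varphi).
\]
Also $v_k\ge\theta\chi_k$, and complementarity gives $B_k:=(\mu_k,v_k)=(\mu_k,\theta\chi_k)$. Testing the equation for $y_k-\varphi$ with $\theta^2(y_k-\varphi)$, we find
\[
B_k=\tfrac12\|v_k(T)\|^2+D\|\nabla v_k\|^2-D\|(y_k-\varphi)\nabla\theta\|^2-\langle g,\theta v_k\rangle .
\]
Along a subsequence $B_k\to B$, and Lemma \ref{compact} shows that
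\begin{equation}\label{Gtheta}
B\ge\tfrac12\|\theta u(T)\|^2+D\|\nabla(\theta u)\|^2-D\|u\nabla\theta\|^2-\langle g,\theta^2u\rangle .
\end{equation}
We shall prove $B\le\Lambda N$. This suffices: let $\theta\to1$ through cut-offs that equal $1$ on an exhausting sequence of compact sets and satisfy $|\nabla\theta|\le C/\dist(\cdot,\partial\Omega)$. By Hardy's inequality, the right side of \eqref{Gtheta} then tends to $\G(y,\varphi)$. We may assume $B>0$.

\emph{Step 2: damped energies.} For $\alpha\ge1$, let $E_{s,\alpha}$ be the energy $E_s$ with the additional factor $e^{-\alpha(t-t')}$ in its integrand. Then
\[
E_{s,\alpha}(\mu)=\alpha^2\iint_{t_1<t_2}E_s\big(\mu1_{(t_1,t_2)}\big)\,e^{-\alpha(t_2-t_1)}\,dt_1dt_2 .
\]
Hence $E_{1,\alpha}(\mu_k)\le\Lambda E_{D,\alpha}(\mu_k)$.

Let $P_\alpha=(L_D+\alpha)^{-1}$ on $\R^n\times(0,T)$, with zero initial value. For $w$ with $w(0)=0$, put
\[
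|w|_\alpha^2:=\langle(L_D+\alpha)w,w\rangle=\tfrac12\|w(T)\|^2+D\|\nabla w\|^2+\alpha\|w\|^2 .
\]
Then $E_{D,\alpha}(\mu_k)=|P_\alpha\mu_k|_\alpha^2$. The functional $g_k$ is the sum of a fixed element of $L^2(0,T;H^{-1}(\R^n))$ and a sequence bounded in $L^2$. Approximating the fixed element by $L^2$ functions, we see that
\[
|\langle g_k,w\rangle|\le\omega_\alpha|w|_\alpha\quad\text{for all $k$ and $w$},\qquad\text{where }\omega_\alpha\to0\text{ as }\alpha\to\infty .
\]
In particular $|P_\alpha g_k|_\alpha\le\omega_\alpha$.

Let $w_k=P_\alpha(\mu_k+g_k)$, so that $v_k=w_k+\alpha P_\alpha v_k$. Let $\psi_k=P_\alpha(\theta\chi_k)$. Since $P_\alpha$ preserves order,
\[
B_k=(\mu_k,w_k)+\alpha(\mu_k,P_\alpha v_k)\ge|w_k|_\alpha^2-\omega_\alpha|w_k|_\alpha+\alpha(\mu_k,\psi_k).
\]
For fixed $\alpha$ we have $\psi_k\to0$ in $H^1(\R^n\times(0,T))$. Thus
\[
(\mu_k,\psi_k)=(v_k(T),\psi_k(T))-(v_k,\partial_t\psi_k)+D(\nabla v_k,\nabla\psi_k)-\langle g_k,\psi_k\rangle\to0 .
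\]
It follows that $\limsup_k|w_k|_\alpha\le\sqrt B+\omega_\alpha$, and therefore
\begin{equation}\label{damped}
\limsup_kE_{1,\alpha}(\mu_k)^{1/2}\le\sqrt\Lambda\,\big(\sqrt B+2\omega_\alpha\big).
\end{equation}

\emph{Step 3: duality.} Let $p_k$ solve $-\partial_tp_k-\Delta p_k+\alpha p_k=\mu_k$ on $\R^n\times(0,T)$, with $p_k(T)=0$. Then $\|\nabla p_k\|^2+\alpha\|p_k\|^2\le E_{1,\alpha}(\mu_k)$, and
\[
B_k=(\mu_k,\theta\chi_k)=\langle L_1\chi_k,\theta p_k\rangle+\big(\chi_k,\ \alpha\theta p_k+2\nabla\theta\cdot\nabla p_k+p_k\Delta\theta\big).
\]
The last term tends to zero. By \eqref{damped},
\[
B\le\sqrt N\,\big(1+\alpha^{-1/2}\|\nabla\theta\|_\infty\big)\sqrt\Lambda\,\big(\sqrt B+2\omega_\alpha\big).
\]
Letting $\alpha\to\infty$ gives $B\le\Lambda N$.
\end{proof}

\subsection{Construction of approximating obstacles}

For a finite positive measure $\sigma$ with compact support in $\R^{n+1}$, let $|\sigma|$ be its mass. Define its backward potential and its energy by
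\[
\sigma^*_D(x,t)=\int_{\{t'>t\}}\Gamma_{D(t'-t)}(x-x')\,d\sigma(x',t'),\qquad E_D(\sigma)=\int\sigma_D^*\,d\sigma .
\]
For $L^2$ densities this agrees with Section 3. We set
\[
\gamma_n(D):=\inf\Big\{\frac{4|\sigma|}{E_1(\sigma)}:\ \sigma_D^*\le1\text{ everywhere},\ E_1(\sigma)>0\Big\}.
\]

\begin{lem}\label{gamma}
We have $\gamma_{n+1}(D)\le\gamma_n(D)$, $\gamma_1(D)\le4/\sqrt D$ and $\gamma_2(D)\le4/D$. For $D\le1$ we have $\gamma_1(D)\le C\sqrt D$, with an absolute constant $C$.
\end{lem}

\begin{proof}
Take the product of $\sigma$ with Lebesgue measure on $(0,S)$ in a new space variable. Its potential is at most $1$ and its mass is $S|\sigma|$. By Fatou's lemma, its energy $E_1$ divided by $S$ has lower limit at least $E_1(\sigma)$ as $S\to\infty$. This proves the first inequality.

For $n=1$, take $\sigma=\delta_0\otimes(4D/\pi)^{1/2}|t|^{-1/2}1_{(-1,0)}\,dt$. Since $\int_t^0|t'|^{-1/2}(t'-t)^{-1/2}dt'=\pi$, we have $\sigma_D^*\le1$ everywhere and $\sigma_1^*=\sqrt D$ on $\{0\}\times(-1,0)$. So $E_1(\sigma)=\sqrt D\,|\sigma|$.

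For $n=2$, let $\sigma$ be Lebesgue measure on $B(0,1)\times(0,S)$. As $S\to\infty$,
\[
|\sigma|=\pi S,\qquad\sigma_D^*\le\int_0^S\min\Big(1,\frac1{4Ds}\Big)ds\sim\frac{\log S}{4D},\qquad E_1(\sigma)\sim\frac\pi4\,S\log S .
\]
Dividing $\sigma$ by the bound on its potential gives $\gamma_2(D)\le4/D$.

Finally let $n=1$, $D\le1$ and $N=\lfloor D^{-1/2}\rfloor$. Let $\epsilon_j(x)\in\{0,1\}$ be the binary digits of $x\in(0,1)$, and put
\[
\tau(x)=\sum_{j=1}^N\epsilon_j(x)\,4^{-j}.
\]
Let $\sigma$ be the uniform probability measure on the staircase
\[
\{(x,t):\ 0<x<1,\ \ \tau(x)<t<\tau(x)+4^{-N}/3\}.
\]
Pairs of points whose first $N$ digits agree contribute at most $\frac12$ to $E_D(\sigma)$, because $\Gamma$ has integral one in space. Suppose the digits of $x<x'$ first differ at place $j\le N$. Then $x$ and $x'$ lie in the two halves of one of $2^{j-1}$ dyadic intervals, and
\begin{equation}\label{sep}
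\tfrac23\,4^{-j}\le t'-t\le\tfrac43\,4^{-j},\qquad x'-x\le2^{1-j}.
\end{equation}
With $s=\frac43D4^{-j}$ we have $\Gamma_{D(t'-t)}\le\sqrt2\,\Gamma_s$ and $\iint_{x<0<x'}\Gamma_s(x'-x)\,dx\,dx'=\sqrt{s/\pi}$. So each of these intervals contributes at most $\sqrt D\,2^{-j}$, and
\[
E_D(\sigma)\le\tfrac12+\tfrac12N\sqrt D\le1 .
\]
Let $\tilde\sigma$ be the restriction of $\sigma$ to $\{\sigma_D^*\le4\}$. Then $|\tilde\sigma|\ge\frac34$. Also $\tilde\sigma_D^*\le4$ everywhere: this potential is continuous, and we may test its equation with $(\tilde\sigma^*_D-4)^+$, which vanishes $\tilde\sigma$-a.e.

Let $b,b'\in[0,2^{-j}]$ be the $\tilde\sigma$-masses above the two halves of a dyadic interval as before. Then $bb'\ge2^{-j}(b+b'-2^{-j})$. The sum of these products over the $2^{j-1}$ intervals is therefore at least $2^{-j}(\frac34-\frac12)$. By \eqref{sep}, $\Gamma_{t'-t}(x'-x)\ge c\,2^j$ for the corresponding pairs of points. Summing over $j$ gives $E_1(\tilde\sigma)\ge cN/4$. The measure $\tilde\sigma/4$ now shows that $\gamma_1(D)\le C/N\le2C\sqrt D$.
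\end{proof}

\begin{lem}\label{upper}
For every $D>0$, $\Rel(y,\varphi)\le\|\varphi\|_\U^2+\gamma_n(D)\,\G(y,\varphi)$ on $\C$.
\end{lem}

\begin{proof}
Fix $\gamma>\gamma_n(D)$.

\emph{Step 1: a single bump.} Choose $\sigma$ with $\sigma_D^*\le1$ and $4|\sigma|<\gamma E_1(\sigma)$. Mollification preserves the mass and the bound on the potential. Also $E_1$ is weakly lower semicontinuous, since its kernel is nonnegative and lower semicontinuous. We may therefore assume $\sigma\in C_c^\infty(\R^{n+1})$.

For $\chi=\Delta\zeta$ with $\zeta\in C_c^\infty(\R^{n+1})$, put $b(\chi)=\|\nabla\chi\|^2+\|\nabla\zeta_t\|^2$. The symbol of $b$ is $(|\xi|^4+\tau^2)/|\xi|^2$, the reciprocal of the symbol of $E_1$. The transforms $\hat\chi$ are dense in the corresponding weighted $L^2$ space, because the induced weight on $\hat\zeta$ is a polynomial. Hence $\sup_\chi(\chi,\sigma)^2/b(\chi)=E_1(\sigma)$, and we can choose $\chi$ with
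\[
(\chi,\sigma)=2|\sigma|,\qquad b(\chi)\le\gamma|\sigma| .
\]
Apply Theorem \ref{brezis} on $\R^n$ with $c=1$ and $g=-L_D\chi$, starting before the support of $\chi$ and on arbitrarily long time intervals. Let $\eta$ be the solution plus $\chi$. Then
\begin{equation}\label{cell}
\mu:=L_D\eta\ge0,\qquad1+\eta-\chi\ge0,\qquad\mu\,(1+\eta-\chi)=0 .
\end{equation}
Almost everywhere on the contact set, $\mu=L_D\chi$. So $\mu$ is bounded and supported in the support of $\chi$. Its forward potential $\eta$ is bounded and tends to zero at infinity. The mass $M=\int\mu$ satisfies
\[
M\ge(\mu,\sigma_D^*)=(\eta,\sigma)\ge\int(\chi-1)\,d\sigma=|\sigma| .
\]
Thus $b(\chi)\le\gamma M$.

\emph{Step 2: an array of bumps.} By Lemma \ref{dense} and the lower semicontinuity of $\Rel$, we may assume that $(y,\varphi)$ is regular. Let $\lambda=L_Dy-f$ and $u=y-\varphi$. Tile $\R^{n+1}$ by boxes of side $d$ in space and $d^2$ in time. Keep the boxes $Q_i$ with $\int_{Q_i}\lambda>0$, and denote their centres by $(x_i,t_i)$. For small $d$ they lie in a fixed compact subset of $Q$. Put $u_i=u(x_i,t_i)$ and define $r_i>0$ by
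\[
u_i\,r_i^n\,M=\int_{Q_i}\lambda .
\]
Then $r_i\le Cd^{1+2/n}$, so $r_i/d\to0$ uniformly. With $F_i(x,t)=\big((x-x_i)/r_i,\,(t-t_i)/r_i^2\big)$, set
\[
\chi_d=\sum_iu_i\,\chi\circ F_i,\qquad\lambda_d=\sum_iu_ir_i^{-2}\,\mu\circ F_i,\qquad\eta_d=\sum_iu_i\,(\eta\circ F_i)1_{Q_i}.
\]
For small $d$, the support of $\zeta\circ F_i$ lies in the box with the same centre as $Q_i$ and half its sides. The functions $\lambda_d$ and $\lambda$ have the same integral on each box. Both $\chi_d$ and $\eta_d$ tend to zero in $L^2(Q)$, because $\chi$ and $\eta$ are bounded and vanish at infinity. Since $\partial_t(\chi\circ F_i)=\operatorname{div}\big(r_i^{-1}(\nabla\zeta_t)\circ F_i\big)$ and the supports are disjoint,
\[
\|\chi_d\|_\U^2\le\sum_iu_i^2r_i^n\,b(\chi)\le\gamma\sum_iu_i\int_{Q_i}\lambda\longrightarrow\gamma\,\G(y,\varphi).
\]
So $\varphi_d:=\varphi+\chi_d\in\U_2$ converges weakly to $\varphi$, and $\limsup\|\varphi_d\|_\U^2\le\|\varphi\|_\U^2+\gamma\G(y,\varphi)$. It remains to prove that $\T(\varphi_d)\to y$ in $L^2(Q)$.

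\emph{Step 3: convergence of the states.} Let $y_d=L_D^{-1}(f+\lambda_d)$. We claim that
\begin{equation}\label{unif}
y_d-y-\eta_d\to0\quad\text{uniformly in }Q .
\end{equation}
For $X=(x,t)$ write $|X|_p=|x|+|t|^{1/2}$. The Dirichlet Green function of $L_D$ satisfies $0\le K(X,X')\le C|X-X'|_p^{-n}$, and
\[
(y_d-y)(X)=\sum_i\int_{Q_i}K(X,X')\,(\lambda_d-\lambda)(X')\,dX' .
\]
Fix $\delta>0$ and let $d\ll\delta$. We split the sum as follows.
\begin{itemize}
\item On the boxes at parabolic distance at least $\delta$ from $X$, the functions $K(X,\cdot)$ are equicontinuous, uniformly in $X$, by interior estimates. As $\lambda_d-\lambda$ has mean zero on each box and bounded total mass, these boxes contribute $o(1)$.
\item On the remaining boxes, $\lambda$ contributes at most $C\int_{|X'|_p<2\delta}|X'|_p^{-n}dX'\le C\delta^2$.
\item If $X\notin Q_i$, the support of $\lambda_d$ in $Q_i$ is at distance at least $cd$ from $X$. So $\lambda_d$ contributes at most $C\int_{Q_i}|X-X'|_p^{-n}dX'$ on that box. Over the nearby boxes these terms again sum to at most $C\delta^2$.
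\item If $X\in Q_i$, then $K$ differs from the whole-space kernel by a bounded amount on $Q_i$. So $\lambda_d$ contributes $u_i\eta(F_i(X))+O(d^{n+2})$ on that box.
\end{itemize}
Letting $d\to0$ and then $\delta\to0$ proves \eqref{unif}.

It follows that $y_d-\varphi_d=u_i(1+\eta-\chi)\circ F_i+o(1)$ on $Q_i$, and $y_d-\varphi_d=u+o(1)$ outside the boxes, with uniform errors. By \eqref{cell} there are positive numbers $\varepsilon_d\to0$ such that, almost everywhere,
\[
y_d\ge\varphi_d-\varepsilon_d\ \text{ in }Q,\qquad y_d\le\varphi_d+\varepsilon_d\ \text{ on }\{\lambda_d>0\}.
\]
Let $w=\T(\varphi_d)-y_d\in\U_2$. On $\{w>\varepsilon_d\}$ we have $\T(\varphi_d)>\varphi_d$, so $L_Dw=-\lambda_d\le0$. On $\{w<-\varepsilon_d\}$ we have $\lambda_d=0$, so $L_Dw\ge0$. Testing with $(\pm w-\varepsilon_d)^+$ gives $|w|\le\varepsilon_d$. With \eqref{unif}, this shows that $\T(\varphi_d)\to y$ in $L^2(Q)$. Finally let $\gamma\downarrow\gamma_n(D)$.
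\end{proof}

\subsection{The relaxed cost}

\begin{theo}\label{main}
Let $n\ge1$, $D>0$ and $f\in L^2(Q)$. Then $\Rel$ is finite exactly on $\C$. There are constants $c_n,C_n>0$, depending only on $n$, such that
\[
c_n\,\kappa_n(D)\,\G(y,\varphi)\le\Rel(y,\varphi)-\|\varphi\|_\U^2\le C_n\,\kappa_n(D)\,\G(y,\varphi)\qquad\text{on }\C,
\]
where $\kappa_n(D)$ is defined in \eqref{price}. If \eqref{H} holds, then
\[
\Rel(y,\varphi)=\|\varphi\|_\U^2+\frac4D\,\G(y,\varphi)\qquad\text{on }\C .
\]
\end{theo}

\begin{proof}
By Lemma \ref{compact}, $\Rel=+\infty$ outside $\C$. All the upper bounds follow from Lemmas \ref{upper} and \ref{gamma}, which give $\gamma_n(D)\le4/D$ under \eqref{H}. Under \eqref{H} the lower bound is Lemma \ref{convex}. For $D\le1$ we apply Lemma \ref{lower} with $\Lambda=CD^{-1/2}$, by Theorem \ref{heat}. For $n=1$ and $D\ge1$ we apply it with $\Lambda=\sqrt D$, since $\Gamma_t\le\sqrt D\,\Gamma_{Dt}$ pointwise in that case.
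\end{proof}

\begin{rem}
The exponents of Section 3 are sharp. On $\R^n$, Lemmas \ref{lower} and \ref{upper} show that any admissible $\Lambda$ satisfies $\Lambda^{-1}\le\gamma_n(D)\le C\sqrt D$ for $D\le1$. On $\Omega$, take $f=0$ and the pair $(te_1,0)\in\C$, whose gap is bounded for $D\le1$. A recovery sequence satisfies $\T(\varphi_k)\to te_1$ in $L^2(Q)$ and $\lim\|\varphi_k\|_\U^2\le C\sqrt D$. So the factor $D^{-1/2}$ is optimal in Corollary \ref{apriori}, and hence in Theorem \ref{heat}.
\end{rem}

\section{Necessary and sufficient optimality conditions for $(\mathcal P)$}

Throughout this section we assume \eqref{H}. The relaxed objective is
\[
\bar J(y,\varphi):=\tfrac12\|y-z\|^2+\tfrac\nu2\|\varphi\|_\U^2+\tfrac{2\nu}D\,\G(y,\varphi),\qquad(y,\varphi)\in\C .
\]

\begin{theo}\label{unique}
Assume \eqref{H}. Then $\bar J$ is strictly convex, it has a unique minimizer $(y^*,\varphi^*)$, and $\min\bar J=\inf J$. Moreover:
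\begin{enumerate}
\item[(a)] Every minimizing sequence of $(\mathcal P)$ satisfies $\varphi_k\rightharpoonup\varphi^*$ in $\U$, $\T(\varphi_k)\to y^*$ in $L^2(Q)$ and $\|\varphi_k-\varphi^*\|_\U^2\to\frac4D\G(y^*,\varphi^*)$.
\item[(b)] Problem $(\mathcal P)$ has a solution if and only if $\G(y^*,\varphi^*)=0$, and $\varphi^*$ is then the only solution.
\item[(c)] Every local minimizer of $J$ for the norm of $\U$ is a global minimizer.
\end{enumerate}
\end{theo}

\begin{proof}
Convexity follows from Lemma \ref{convex}. The tracking term is strictly convex in $y$. For fixed $y$, the gap is affine in $\varphi$, because its quadratic part is $\frac12\|\varphi(T)\|^2+D\|\nabla\varphi\|^2-\langle L_D\varphi,\varphi\rangle=0$. So $\bar J$ is strictly convex.

Recovery sequences give $\inf J\le\inf\bar J$. By Lemma \ref{compact}, any minimizing sequence of $J$ has a subsequence converging to a pair in $\C$. By Theorem \ref{main}, $\bar J\le\inf J$ at this pair. This proves existence and equality of the values. Uniqueness and \eqref{split} then give (a).

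If $\G(y^*,\varphi^*)=0$, the convergence in (a) is strong, and $\varphi^*$ is optimal by continuity of $J$. The converse, and uniqueness, follow by applying (a) to a constant sequence.

For (c), let $\varphi$ be a local minimizer and set
\[
(y_s,\varphi_s)=(1-s)(\T(\varphi),\varphi)+s(y^*,\varphi^*).
\]
The gap $\G(y_s,\varphi_s)$ is a polynomial in $s$ that vanishes at $0$. A recovery sequence $\varphi_k$ for $(y_s,\varphi_s)$ satisfies
\[
\|\varphi_k-\varphi\|_\U^2\to\|\varphi_s-\varphi\|_\U^2+\tfrac4D\G(y_s,\varphi_s)=O(s).
\]
For small $s>0$, local minimality therefore gives
\[
J(\varphi)\le\lim_kJ(\varphi_k)=\bar J(y_s,\varphi_s)\le(1-s)J(\varphi)+s\inf J .
\]
Hence $J(\varphi)=\inf J$.
\end{proof}

Let $\varphi\in\U$ and $y=\T(\varphi)$. The contact force acts on $v\in\U$ by
\[
\lambda[v]:=(y(T),v(T))-\langle v_t,y\rangle+D(\nabla y,\nabla v)-(f,v).
\]
The adjoint state is the unique $p\in\V$ such that
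\[
\langle L_Dv,p\rangle=(y-z,v)+\nu(\varphi,v)_\U\qquad\text{for all }v\in\U .
\]

\begin{theo}\label{kkt}
Assume \eqref{H}. An obstacle $\varphi\in\U$ solves $(\mathcal P)$ if and only if
\begin{subequations}
\begin{align}
&p+\tfrac{2\nu}D\,(y-\varphi)\ge0\quad\text{a.e.\ in }Q,\label{k1}\\
&(\varphi,v)_\U\le\tfrac2D\,\lambda[v]\quad\text{for all }v\in\U\text{ with }v\ge0,\label{k2}\\
&(y-z,\,y-y_f)+\nu(\varphi,\,\varphi-y_f)_\U=0 .\label{k3}
\end{align}
\end{subequations}
\end{theo}

\begin{proof}
By Theorem \ref{unique}, $\varphi$ is optimal exactly when $(y,\varphi)$ minimizes the convex quadratic functional $\bar J$. Let $\ell$ be the derivative of $\bar J$ at this pair. The set $\C_0=\C-(y_f,y_f)$ is a convex cone. So optimality is equivalent to
\[
\ell\ge0\ \text{ on }\C_0,\qquad\ell(y-y_f,\varphi-y_f)=0 .
\]
The gap is homogeneous of degree two on this cone and vanishes at $(y,\varphi)$. Hence the second condition is \eqref{k3}.

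The functional $\ell$ is continuous for the convergence in Lemma \ref{dense}. Every element of $\C_0$ that comes from a regular pair is the sum of two elements of $\C_0$: one of the form $(v,v)$ with $v\in\U$, $L_Dv\ge0$, and one of the form $(0,-v)$ with $v\in\U$, $v\ge0$. Differentiating \eqref{gap}, we find
\[
\ell(v,v)=\big\langle L_Dv,\ p+\tfrac{2\nu}D(y-\varphi)\big\rangle,\qquad\ell(0,-v)=\tfrac{2\nu}D\lambda[v]-\nu(\varphi,v)_\U .
\]
So $\ell\ge0$ on $\C_0$ if and only if \eqref{k1} and \eqref{k2} hold.
\end{proof}

\begin{theo}\label{nonexist}
Assume \eqref{H}. For every $f\in L^2(Q)$ and every $\nu>0$, there is a target $z\in L^2(Q)$ for which $J$ has no global or local minimizer in $\U$.
\end{theo}

\begin{proof}
By Theorem \ref{unique}, it suffices to find a pair with positive gap that minimizes $\bar J$ for some $z$.

Let $0<\varepsilon<T$ and $\beta=\varepsilon^{-1}1_{(0,\varepsilon)}(t)\,e_1$. Let $q$ solve $-q_t+Aq=\beta$ with $q(T)=0$, and put $\varphi=L_1^{-1}Aq$. Then
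\[
(\varphi,v)_\U=\langle L_1v,q\rangle=(\beta,v)\qquad\text{for all }v\in\U .
\]
Both $q(t)$ and $\varphi(t)$ are multiples of $e_1$ with coefficients in $[0,1]$. So $\varphi\in\U_2$ and $\|L_D\varphi(t)\|\le C$, with $C$ independent of $\varepsilon$.

Let $u$ be given by Theorem \ref{brezis} on $\Omega$, with $c=0$ and $g=f-L_D\varphi+\frac D2\beta$. Put $m=L_Du-g$, so that $m\ge0$ and $mu=0$. For $y=\varphi+u$ we have
\[
\lambda:=L_Dy-f=\tfrac D2\beta+m\ge0 .
\]
Thus $(y,\varphi)\in\C$ and $\G(y,\varphi)=\frac D2(\beta,u)$. If this gap were zero, $u$ would vanish on $\Omega\times(0,\varepsilon)$, and $g=-m\le0$ there. Multiplying by $e_1$ and integrating would give $D/2\le C\varepsilon+\sqrt\varepsilon\,\|f\|$. We fix $\varepsilon$ so small that this is false. The gap is then positive.

Choose a smooth function $\vartheta(t)$ with values in $[0,1]$, such that $\vartheta=1$ on $[0,\varepsilon]$ and $\vartheta(T)=0$. Define
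\[
z:=y+\nu\beta+\tfrac{2\nu}D(-\partial_t+DA)(\vartheta u)\in L^2(Q).
\]
Let $(\tilde y,\tilde\varphi)$ be a regular pair, with $\tilde\lambda=L_D\tilde y-f$ and $\tilde u=\tilde y-\tilde\varphi$. The derivative of $\bar J$ at $(y,\varphi)$ in the direction $(\tilde y-y,\tilde\varphi-\varphi)$ is
\begin{align*}
&(y-z,\tilde y-y)+\nu(\beta,\tilde\varphi-\varphi)+\tfrac{2\nu}D\big[(\tilde\lambda-\lambda,u)+(\lambda,\tilde u-u)\big]\\
&\qquad=(y-z+\nu\beta,\ \tilde y-y)+\tfrac{2\nu}D\big[(\tilde\lambda-\lambda,u)+(m,\tilde u-u)\big]\\
&\qquad=\tfrac{2\nu}D\big[(\tilde\lambda-\lambda,(1-\vartheta)u)+(m,\tilde u-u)\big].
\end{align*}
This is nonnegative, because $\lambda(1-\vartheta)u=0$ and $mu=0$. By convexity and Lemma \ref{dense}, $(y,\varphi)$ minimizes $\bar J$.
\end{proof}

\section*{Conclusion}

With the energy norm as control cost, limits of parabolic obstacle problems can violate complementarity at a finite price. We have determined that price up to dimensional constants for every diffusivity, and exactly under \eqref{H}. Under \eqref{H}, existence, uniqueness and optimality for $(\mathcal P)$ all reduce to one strictly convex problem. For $D<1$, and for $n=1$ with $D>1$, we have proved two-sided bounds only. The exact relaxed functional in those cases remains open.

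\end{document}
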